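# Translating Horn Representations into Disjunctive Normal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn function can be stored as a Horn expression, as a set of characteristic models, or as a DNF. The characteristic models are easily read off a DNF. This paper studies the way back. Time is measured in terms of $N$, the size of the input plus the size of the smallest DNF.

Our main result is that characteristic models can be translated into an equivalent, not necessarily smallest, DNF in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a factor $(\log\log N)^{O(1)}$, and the problem is not polynomially reducible to the hypergraph transversal problem.

The same upper bound holds for translating a Horn expression into a DNF. It also holds for translating between Horn expressions and characteristic models, provided that the size of the smallest DNF is counted together with the input and the output. Finally, the prime implicants of a Horn expression can be listed in total time $P^{O(\log P)}$, where $P$ is the input and output size, and in time $P^{O(\sqrt{\log P})}$ if the expression is acyclic.

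## 1. Introduction

Horn knowledge can be represented by clauses or by characteristic models, and each choice makes different reasoning tasks easy (Kautz, Kearns, & Selman, 1995; Khardon & Roth, 1996). Khardon (1995) studied the cost of moving between them. He showed that computing the characteristic models (CCM), recovering a Horn expression from them (SID), and deciding whether the two representations agree (CMI) are polynomially equivalent. All three are at least as hard as the hypergraph transversal problem (HTR).

Both ends of this hierarchy are now understood. CMI is co-NP-Complete (Babin, 2026). HTR can be solved in time $N^{O(\sqrt{\log N/\log\log N})}$ (Elbassioni, Gajjala, & Ray, 2026), which is optimal under ETH (Kobayashi, Kurita, & Wasa, 2026).

Khardon also proposed a route through a third representation: first compute a DNF, then extract the characteristic models from it. His algorithm for the first step, adapted from Fredman and Khachiyan (1996), lists all the prime implicants in time $P^{O(\log^2 P)}$. As he pointed out, these can be exponentially more numerous than the terms of the smallest DNF. We therefore ask what it costs to reach a DNF, from either representation, when time is measured against the smallest one.

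When a Horn expression is given, a bound of $N^{O(\log^2 N)}$ can be extracted from the work of Ehrenfeucht and Haussler (1989), because a function with a short CNF and a short DNF has a decision tree of small rank. When characteristic models are given, we know of no earlier sub-exponential bound. Khardon's example

$$x_1x_2\cdots x_m\ \vee\ \overline{x_1}\,\overline{y_1}\ \vee\cdots\vee\ \overline{x_m}\,\overline{y_m}$$

shows the difficulty. It is a Horn function with a short DNF and few characteristic models, but its Horn expression and its set of prime implicants are both exponentially large.

### 1.1 An Example

The expression $H=(a\rightarrow b)(c\rightarrow d)$ has characteristic models

$$char(H)=\{1111,\ 0111,\ 1101,\ 0011,\ 1100\}.$$

The implicants $bd$, $\overline a d$ and $b\overline c$ cover these five models, but miss the model $0000$.

Two implicants of a Horn function can be combined into a third, their *product*. It has the negative literals of either one, and the positive literals common to both. The product of $\overline ad$ and $b\overline c$ is $\overline a\,\overline c$, which completes the DNF.

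In general, long products are needed. With $j$ disjoint implications, $j+1$ terms cover the characteristic models, while a DNF needs $2^j$ terms. We will show that short products suffice if the initial terms cover a somewhat larger set of models.

### 1.2 Overview of the Paper

The larger set consists of certain intersections of at most $k$ characteristic models. We prove that if fewer than $2^k$ implicants cover this set, then their products of length $\lceil\log n\rceil$ cover every model, where $n$ is the number of variables. Such a cover can be found for $k=O(\log N)$. It also certifies that the translation is complete, so no tautology test is needed.

Table 1 summarizes the results. For SID, $N$ also includes the size of the smallest Horn expression.

| Problem | Our algorithm | Exponent required under ETH |
|---|---|---|
| Characteristic models to DNF | $N^{O(\log N)}$ | $\log N/(\log\log N)^{O(1)}$ (Theorem 3) |
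| Horn expression to DNF; CCM, SID, CMI | $N^{O(\log N)}$ | at least that of HTR |
| Horn expression to prime implicants | $P^{O(\log P)}$ | at least that of HTR |
| The same, for acyclic expressions | $P^{O(\sqrt{\log P})}$ | at least that of HTR |

Table 1: Summary of Results

Section 2 gives the definitions. Sections 3 and 4 prove the upper and lower bounds for characteristic models. Section 5 treats Horn expressions, Section 6 treats prime implicants, and Section 7 states what remains open.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ variables. We write $\log$ for the binary logarithm. Unsatisfiable inputs are easily recognized, and we exclude them.

### 2.1 Zero Sets and Products

We identify an assignment with its *zero set*, the set of variables to which it assigns 0. Bitwise intersection of assignments then becomes union of sets. A Horn function $f$ is thus a family of subsets of $V$, its models, that is closed under union.

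A family $\Gamma$ *generates* $f$ if the models of $f$ are the unions of non-empty subfamilies of $\Gamma$. The models that are not unions of other models form $char(f)$, the smallest generating family. Given any generating family, testing whether a set is a model and computing $char(f)$ both take polynomial time.

A term is an interval $[A,B]=\{W\mid A\subseteq W\subseteq B\}$ with $A\subseteq B$. Its negated variables are those in $A$, and its positive variables are those outside $B$. It is an *implicant* if all its members are models, and a *prime implicant* if it is a maximal such interval. A set of terms *covers* $W$ if one of them contains $W$. Throughout, $s$ is the number of terms in a smallest DNF for $f$.

A Horn clause has a *body* $Q$ of negated variables and at most one positive variable, its *head*. We discard tautological clauses. A set $W$ falsifies the clause when $Q\cap W=\emptyset$ and the head, if any, is in $W$. Therefore

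$$[A,B]\text{ implies the clause}\iff A\cap Q\ne\emptyset,\ \text{ or the clause has a head outside }B. \tag{1}$$

The *product* of $[A_1,B_1]$ and $[A_2,B_2]$ is $[A_1\cup A_2,\,B_1\cup B_2]$. For a model $A$, define

$$t(A)=\big[A,\ \{v\in V\mid A\cup\{v\}\in f\}\big].$$

**Claim 1** *A product of implicants of a Horn function is an implicant. For a model $A$, the term $t(A)$ is an implicant, and it contains every implicant of the form $[A,B]$.*

**Proof:** A member $W$ of the product is the union of the models $W\cap B_1$ and $W\cap B_2$. A member of $t(A)$ is the union of $A$ and of models $A\cup\{v\}$. If $[A,B]$ is an implicant, then $A\cup\{v\}$ is a model for every $v\in B$. ∎

### 2.2 Models of Bounded Level

**Definition 1** *For $U\subseteq V$, a model is $U$-minimal if it is minimal, under inclusion, among the models containing $U$. We call $U$ a witness for it. The set $M_k(f)$ consists of the models that have a witness of size at most $k$.*

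In the language of the monotone theory, $M_k(f)$ is the set of characteristic models with respect to the basis for $k$-quasi Horn expressions. The first two parts of the next claim are known in that language (Khardon & Roth, 1996).

**Claim 2** *Let $f$ be a Horn function and $k\geq 1$.*

1. *$M_1(f)=char(f)$.*
2. *If a $U$-minimal model $W$ lies in an implicant $[A,B]$, then $W=A\cup U$. Hence at most $s$ models are $U$-minimal, and $|M_k(f)|\le(n+1)^ks$.*
3. *Given a generating family $\Gamma$, one can list $M_k(f)$, with witnesses, in time $(n+|\Gamma|)^{O(k)}$.*

**Proof:** (1) A model $W$ is not a union of other models exactly when it contains no smaller model, or some $v\in W$ lies in no smaller model contained in $W$. These conditions say that $W$ is $\emptyset$-minimal or $\{v\}$-minimal.

(2) The set $A\cup U$ lies in $[A,B]$, so it is a model between $U$ and $W$.

(3) The $\emptyset$-minimal models are the minimal members of $\Gamma$. For $U\neq\emptyset$, form all unions $\bigcup_{u\in U}G_u$ with $u\in G_u\in\Gamma$. Each is a model containing $U$, and every model containing $U$ contains one of them. Keep the minimal ones. ∎

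### 2.3 The Computational Problems

**CTD:** Characteristic Models to DNF
Input: the set $char(f)$.
Output: a DNF for $f$.

**HTD:** Horn Expression to DNF
Input: a Horn CNF for $f$.
Output: a DNF for $f$.

We also use Khardon's problems. CCM asks for $char(H)$ given a Horn CNF $H$. SID asks for a Horn CNF given $char(f)$. CMI asks whether a given set $G$ of models of $H$ generates $H$. HTR asks for the minimal DNF of a monotone CNF.

As in Khardon (1995), when the output is not unique we measure time against the shortest permissible output. The algorithm may return a longer one. All our algorithms are deterministic, and none is given $s$.

## 3. From Characteristic Models to DNF

**Theorem 1** *CTD can be solved in time $N^{O(\log N)}$, where $N=n+|char(f)|+s$.*

The proof uses two lemmas. The first shows that a small cover of $M_k(f)$ determines a DNF. Its counting step is the one behind Occam's razor (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987), with the variables playing the role of examples.

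**Lemma 1** *Let $D$ be a set of fewer than $2^k$ implicants of a Horn function $f$. If $D$ covers $M_k(f)$, then the products of at most $\lceil\log n\rceil$ terms of $D$ form a DNF for $f$.*

**Proof:** The products are implicants by Claim 1. We show that they cover every model $W$. If $W=\emptyset$, then $W\in M_k(f)$ and is already covered.

Otherwise, call a term $[A,B]\in D$ *available* if $A\subseteq W$. We claim that for every non-empty $R\subseteq W$, some available term has $|B\cap R|>|R|/2$.

Take any tuple $(u_1,\ldots,u_k)\in R^k$, and let $U$ be the set of its entries. Since $W$ is a model containing $U$, it contains a $U$-minimal model $W'$. Some $[A,B]\in D$ contains $W'$. This term is available, and $U\subseteq B$. Thus the sets $(B\cap R)^k$, taken over the available terms, cover $R^k$. One of them has size at least $|R|^k/|D|>(|R|/2)^k$, which proves the claim.

Start with $R=W$. Repeatedly choose a term as in the claim, and replace $R$ by $R\setminus B$. After at most $\lceil\log n\rceil$ steps, $R$ is empty. The chosen terms satisfy $\bigcup A\subseteq W\subseteq\bigcup B$, so their product contains $W$. ∎

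The second lemma finds a small cover, although there may be exponentially many prime implicants to choose from.

**Lemma 2** *Given a non-empty set $S\subseteq M_k(f)$ with witnesses of size at most $k$, and a membership test for $f$, one can find at most $s(1+\ln|S|)$ implicants covering $S$. The number of steps and tests is polynomial in $n$, $|S|$ and $2^k$.*

**Proof:** For each $W\in S$ with witness $U$, and each $U'\subseteq U$ such that $W\setminus U'$ is a model, take $t(W\setminus U')$ as a candidate. There are at most $2^k|S|$ candidates.

Let $[A,B]$ be a term of a smallest DNF that contains some $W\in S$. By Claim 2, $W=A\cup U$, so $A=W\setminus U'$ for some $U'\subseteq U$. Hence $t(A)$ is a candidate, and it contains $[A,B]$. It follows that at most $s$ candidates suffice to cover $S$. The greedy set cover algorithm (Johnson, 1974) loses a factor of at most $1+\ln|S|$. ∎

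Let $\kappa$ be the least positive integer with

$$2^\kappa>s\,\big(1+\ln((n+1)^{\kappa+1}s)\big). \tag{2}$$

Then $\kappa=O(\log(n+s))$. By Claim 2, Lemma 2 covers any subset of $M_{\kappa+1}(f)$ with fewer than $2^\kappa$ terms.

**Proof of Theorem 1:** For $k=1,2,\ldots$, list $M_{k+1}(f)$ and compute a cover $D$ of it by Lemma 2. Stop when $|D|<2^k$, and output the products described in Lemma 1. That lemma applies because $M_k(f)\subseteq M_{k+1}(f)$. (The extra level is needed only in Section 5.)

The algorithm stops with $k\le\kappa$. Each round takes time $N^{O(\kappa)}$, and there are $n^{O(\kappa)}$ products. ∎

The algorithm works unchanged on any generating family.

## 4. The Relation to Hypergraph Transversals

We now show that Theorem 1 is close to optimal. We use ETH through its consequence that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi, & Zane, 2001). We also use the PCP theorem with nearly linear size.

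**Theorem 2 (Dinur, 2007; building on Ben-Sasson & Sudan, 2008)** *There are constants $\delta,c_0>0$ and a polynomial time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas with $O(M(\log M)^{c_0})$ clauses, with the following properties. A satisfiable formula has a satisfiable image. For an unsatisfiable formula, every assignment falsifies more than a $\delta$ fraction of the clauses of the image.*

**Theorem 3** *There is a constant $c$ such that, assuming ETH, CTD cannot be solved in time $N^{O(\log N/(\log\log N)^c)}$.*

The reduction builds a conflict graph of partial assignments (Feige et al., 1996). The partial assignments are defined on overlapping blocks of clauses, an idea used in birthday repetition and in gap amplification for cliques (Aaronson, Impagliazzo, & Moshkovitz, 2014; Chalermsook et al., 2017). We turn this graph into a Horn function whose DNF size reflects its largest conflict-free set.

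**Proof:** Apply Theorem 2 to a formula with $M$ clauses, obtaining $\varphi$ with $M'$ clauses. By repeating the list of clauses, we may assume $M'\ge M$. Choose a prime $q$ with $M'\le q^2\le16M'$. Place one clause at each point of the plane $\mathbb F_q^2$, using every clause at least once. Set $\varepsilon=\delta/16$. If $\varphi$ is unsatisfiable, every assignment falsifies the clauses at more than $\varepsilon q^2$ points.

We use the $q^2$ non-vertical lines. Any $k$ of them miss at most a $q/k$ fraction of the points. Indeed, a random point lies on a given line with probability $1/q$, and on two given lines with probability at most $1/q^2$. The number of chosen lines through it therefore has mean $k/q$ and variance at most $k/q$, and Chebyshev's inequality gives the bound. Fix $k=\lceil q/\varepsilon\rceil$.

*The function.* An *item* on a line $\ell$ is a pair $(\ell,\alpha)$, where $\alpha$ assigns the variables of the clauses on $\ell$ and satisfies those clauses. Two items *conflict* if they give some variable different values. The set $V$ consists of the items and of two *markers* $a_\ell,b_\ell$ for each line. Thus $n\le q^2(8^q+2)$.

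A set $W\subseteq V$ is a model of $f$ if at least one of the following holds:

- $W$ contains two conflicting items;
- for every line $\ell$ on which $W$ has an item, $W$ contains $a_\ell$ or $b_\ell$.

This family is closed under union. It is generated by the empty set, the single markers, the pairs formed by an item and a marker of its line, and the sets $\{u,u'\}\cup\{v\}$ with $u,u'$ conflicting and $v\in V$. Hence $char(f)$ can be computed in time $2^{O(q)}$.

*If $\varphi$ is unsatisfiable, the DNF is short.* A conflict-free set has items on fewer than $k$ lines. Otherwise its items would combine into an assignment satisfying the clauses at all but at most $\varepsilon q^2$ points.

Take the implicants $[\{u,u'\},V]$ for conflicting $u,u'$, and the implicants $t(A)$ for sets $A$ of fewer than $k$ markers. The first kind covers every model with a conflict. For a conflict-free model $W$, let $A\subseteq W$ consist of one marker for each line on which $W$ has an item. Then $A\cup\{v\}$ is a model for every $v\in W$, so $W\in t(A)$. Therefore

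$$s\le n^2+(2q^2+1)^k=2^{O(q\log q)}.$$

*If $\varphi$ is satisfiable, the DNF is long.* A satisfying assignment gives a conflict-free set $I$ with one item on each line. Adding exactly one marker for each line yields an $I$-minimal model. There are $2^{q^2}$ such models, so $s\ge2^{q^2}$ by Claim 2.

*Deciding satisfiability.* Let $c=c_0+3$, and suppose CTD has an algorithm with the stated running time. In the unsatisfiable case $N\le2^{O(q\log q)}$, so for a suitable constant $C$ the algorithm halts within

$$T=2^{Cq^2/(\log q)^{c-2}}$$

steps. In the satisfiable case it must write at least $2^{q^2}$ terms, which is more than $T$ for large $q$. Running it for $T$ steps therefore decides satisfiability. Since $M\le q^2=O(M(\log M)^{c_0})$, the whole procedure takes time $2^{O(M/\log M)}$, contradicting ETH. ∎

**Corollary 1** *Assuming ETH, CTD is not polynomially reducible to HTR.*

**Proof:** A reduction, combined with the algorithm of Elbassioni et al. (2026), would solve CTD in time $N^{O(\sqrt{\log N})}$. ∎

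## 5. Starting from a Horn Expression

When only a Horn expression is given, Claim 2 no longer lets us list $M_k(f)$. Instead we search for models that the current terms miss. Two standard tools from monotone dualization are used: halving with a majority set (Boros & Makino, 2009; Gottlob & Malizia, 2018), and guessing a clause that only one literal satisfies (Fredman & Khachiyan, 1996).

Heads cause a new difficulty. The search for a missing characteristic model may return a model that is not characteristic. However, the returned model has a short witness, and this is all that Lemma 2 requires.

We use the fact that Horn satisfiability, with any variables fixed, can be decided in polynomial time. It follows that we can test whether a model is $U$-minimal, and shrink a model containing $U$ to a $U$-minimal one.

**Lemma 3** *Let $H$ be a Horn CNF with $m$ clauses, and let $D$ be a set of fewer than $2^k$ implicants of $H$, where $k\ge1$. In time $(n+m)^{O(k)}$ one can either conclude correctly that $D$ covers $char(H)$, or find an uncovered member of $M_{k+1}(H)$ with a witness of size at most $k+1$.*

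**Proof:** A *state* is a pair $(U,O)$ of sets of variables, to be assigned 0 and 1 respectively. A term $[A,B]\in D$ is *alive* if $A\cap O=\emptyset$ and $U\subseteq B$.

Start from every state $(U_0,\emptyset)$ with $|U_0|\le1$, and try every sequence of at most $k$ moves of the following kinds:

1. Add a variable to $O$.
2. Choose a clause and a variable $v$ in its body $Q$. Add $Q\setminus\{v\}$ to $O$, and add the head, if any, to $U$.

At each state examine two candidates:

- The union of $U_0$ and the set of variables negated in more than half of the alive terms, provided this union is a $U_0$-minimal model.
- Any one $U$-minimal model disjoint from $O$, provided one exists.

Both belong to $M_{k+1}(H)$. Return a candidate that $D$ does not cover. If there is none, report that $D$ covers $char(H)$. There are at most $n+nm$ moves at each step, which gives the time bound.

For correctness, let $X$ be an uncovered $U_0$-minimal model with $|U_0|\le1$. We choose moves that preserve $U\subseteq X$ and $O\cap X=\emptyset$, and that leave at most half of the alive terms alive.

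If some $v\notin X$ is negated in at least half of the alive terms, add $v$ to $O$.

Suppose instead that some $v\in X\setminus U_0$ is negated in at most half of them. By minimality, $X\setminus\{v\}$ falsifies a clause. Since $X$ satisfies that clause, its body meets $X$ exactly in $v$, and its head, if any, is in $X$. Make the second move with this clause and $v$. By Equation (1), every term that stays alive negates $v$.

If terms are alive and neither case applies, the first candidate is $X$. Otherwise we continue, and after at most $k$ moves no term is alive. The second candidate then exists, since $X$ contains a $U$-minimal model. It is uncovered, since any term containing it would be alive. ∎

**Theorem 4** *For a Horn CNF with $m$ clauses, CCM and HTD can be solved in time $N^{O(\log N)}$, where $N=n+m+s$.*

**Proof:** Maintain a set $S$ of models with witnesses, and a cover $D$ of $S$. Both are initially empty. Apply Lemma 3 with the least $k\geq1$ such that $|D|<2^k$. If it returns a model, add the model to $S$, recompute $D$ from scratch by Lemma 2, and repeat.

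By induction, all witnesses have size at most $\kappa+1$. Indeed, while this holds we have $|D|<2^\kappa$ by Equation (2). Hence $k\le\kappa$, and the next witness also has size at most $\kappa+1$.

Every returned model is new, so there are at most $(n+1)^{\kappa+1}s+1$ iterations. Each takes time $N^{O(\kappa)}$.

On termination $D$ covers $char(H)$. By Claim 2, each characteristic model has the form $A\cup U$ with $[A,B]\in D$ and $|U|\le1$. Keeping those sets of this form that are $U$-minimal models solves CCM. Since $|char(H)|\le(n+1)s$, Theorem 1 then solves HTD. ∎

The reverse direction needs one more argument, because the intermediate Horn expressions may have no short DNF.

**Theorem 5** *Let $\Gamma$ generate $f$, and let $s$ be the DNF size of $f$.*

1. *Given a Horn CNF $H$ with $m$ clauses satisfied by all of $\Gamma$, one can establish $H\equiv f$, or find a model of $H$ outside $f$, in time $N^{O(\log N)}$, where $N=n+m+|\Gamma|+s$.*
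2. *SID can be solved within the same bound, with $m$ the number of clauses in a smallest Horn CNF for $f$.*

**Proof:** (1) As in Theorem 1, compute $k\le\kappa$ and a set $D$ of fewer than $2^k$ implicants of $f$ covering $M_{k+1}(f)$. Every model of $f$ satisfies $H$, so these are also implicants of $H$. Apply Lemma 3.

If $D$ covers $char(H)$, then $H\equiv f$. Otherwise we obtain an uncovered $U$-minimal model $W$ of $H$, with $|U|\le k+1$. If $W$ were a model of $f$, it would be $U$-minimal for $f$ as well, and $D$ would cover it. So $W\notin f$.

(2) We follow Khardon's reduction from learning. The algorithm of Angluin, Frazier, and Pitt (1992) identifies a Horn function in time polynomial in $n$ and $m$, using membership queries and equivalence queries with Horn hypotheses. Membership queries are answered from $\Gamma$. For an equivalence query, return a member of $\Gamma$ that falsifies the hypothesis if there is one, and otherwise use part (1). ∎

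Running Theorems 4 and 5 in parallel solves CMI in time $N^{O(\log N)}$, where $N$ counts the input and the *smaller* of the DNF sizes of the two functions being compared.

## 6. Enumerating Prime Implicants

We return to the enumeration problem considered by Khardon. In this section $P$ is the size of the input plus the number of prime implicants.

### 6.1 General Horn Expressions

**Theorem 6** *The prime implicants of a Horn function can be listed in time $P^{O(1)}$ from its characteristic models. From a Horn CNF with $m$ clauses they can be listed in time $N^{O(\log N)}+P^{O(1)}$, where $N=n+m+s$, and hence in time $P^{O(\log P)}$.*

**Proof:** By Claim 1, $[A,B]$ is an implicant exactly when $A$ is a model and $[A,B]\subseteq t(A)$. We can therefore extend any implicant to a prime one in polynomial time.

Begin with a prime implicant for each characteristic model. Whenever the product or the consensus of two listed terms is contained in no listed term, extend it to a prime implicant and add it. (The consensus of $xT$ and $\overline xT'$ is $TT'$, if this is consistent.) Every addition is new, so the time is $P^{O(1)}$.

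At the end, closure under products implies that the covered models are closed under union. The list is therefore a DNF for $f$. A DNF that absorbs every consensus of its terms contains all the prime implicants (Quine, 1955).

For a Horn CNF, first apply Theorem 4, and note that $s\le P$. ∎

Thus, starting from characteristic models, listing all prime implicants is output polynomial, whereas under ETH finding a DNF is not.

### 6.2 Acyclic Horn Expressions

A Horn CNF is *acyclic* if its variables can be ordered so that every head follows the variables in its body. For these expressions we adapt the voting and grouping method of Elbassioni et al. (2026). Products and acyclicity replace the monotonicity on which their proof relies.

**Theorem 7** *The prime implicants of an acyclic Horn CNF can be listed in time $P^{O(\sqrt{\log P})}$.*

**Proof:** Maintain a list $D$ of prime implicants that absorbs all its products, so that the covered models are closed under union. Call an implicant *new* if no listed term contains it. We show how to find a new implicant whenever some model is uncovered. Once all models are covered, consensus completes the list.

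*Voting.* Read an assignment in the acyclic order. A position is *implied* if it is the head of a clause whose body has been assigned all ones. Such a position receives 1. At every other position, a weighted vote determines a default bit.

The voters are the following, each with initial weight 1:

- the sets $Q\setminus\{j\}$, labelled 1, for clause bodies $Q$ and $j\in Q$;
- the sets $A\setminus\{i\}$, labelled 0, for $[A,B]\in D$ and $i\in A$;
- two biased voters, who always split their weight $3:1$, one in favor of each bit.

A set casts its whole weight for its label at the positions it contains, and splits its weight evenly elsewhere. The default is the majority bit, with a fixed rule for ties. A *departure* is a position assigned the other bit. At a departure, and only there, each weight is replaced by twice the part cast for the assigned bit.

Let $K=P^{O(1)}$ be the number of voters. The total weight never exceeds $K$. A voting set whose label agrees with the assignment at all its positions doubles its weight at each departure it contains. It therefore contains at most $\log K$ departures.

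*There are few departures.* Construct an uncovered model $X$ by following the default whenever some uncovered model extends the resulting prefix.

Let $i$ be a departure assigned 1. Since $i$ is not implied and the expression is acyclic, $X\cup\{i\}$ is a model. By construction it is covered, say by $[A_i,B_i]$. Since $X$ is uncovered,

$$i\in A_i,\qquad A_i\setminus\{i\}\subseteq X\subseteq B_i. \tag{3}$$

Let $j$ be a departure assigned 0. Then $X\setminus\{j\}$ is either covered or not a model. It is covered for at most one $j$, since two such sets have union $X$. Call the other departures assigned 0 *regular*. Each regular $j$ has a clause with body $Q_j$ satisfying $Q_j\cap X=\{j\}$, whose head, if any, is in $X$.

By Equations (1) and (3), for every such $i$ and every regular $j$, either $i\in Q_j$ or $j\in A_i$. The voters $Q_j\setminus\{j\}$ and $A_i\setminus\{i\}$ agree with $X$. So if there are $d_1$ departures assigned 1 and $d_0$ regular ones, then

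$$d_0d_1\le(d_0+d_1)\log K.$$

Hence $\min(d_0,d_1)\le2\log K$. The weights of the biased voters give $(3/2)^{d_0}2^{-d_1}\le K$ and $(3/2)^{d_1}2^{-d_0-1}\le K$. There are therefore $O(\log K)$ departures.

*Tests on a prefix.* Let $r=\lceil\sqrt{\log K}\rceil$. On a prefix $\pi$, run the following tests, which together take time $P^{O(r)}$.

- For every choice of at most $r$ clauses, each with a body variable $j$, look for a model extending $\pi$ that assigns 1 to each $Q\setminus\{j\}$ and 0 to each head. Succeed if the model found is uncovered.
- For every choice of at most $r$ listed terms, each with a negated variable $i$, let $Y$ be the union of the zeros of $\pi$ and the sets $A\setminus\{i\}$. Succeed if $Y$ is a model and $t(Y)$ is new.

Success yields a new implicant. Suppose that all tests fail on a prefix $\pi$ of $X$.

Take up to $r$ regular departures in $\pi$, and apply the first test to their clauses. A model is found, because $X$ qualifies, and it lies in a listed term $[A,B]$. By Equation (1), $A$ contains all these departures. Moreover, $\pi$ assigns no variable of $A$ the value 1.

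Now take up to $r$ departures in $\pi$ that are assigned 1, and apply the second test to their terms. Then $Y\subseteq X$. The interval $[Y,X]$ is not an implicant, since otherwise $t(Y)$ would contain $X$ and be new. Hence some clause has a body $Q$ disjoint from $Y$, and its head, if any, in $X$. By Equations (1) and (3), $Q$ contains all these departures. Moreover, $\pi$ assigns no variable of $Q$ the value 0.

*The search.* It follows that the departures of $\pi$ are covered by $O(r)$ labelled sets that agree with $\pi$. Each is a body labelled 1, the negated part of a listed term labelled 0, or a singleton labelled 0 for the one exceptional departure. These sets reconstruct $\pi$: at each position that is not implied, use a label if one is specified, and otherwise use the default.

Enumerate all $P^{O(r)}$ such collections. Test the empty prefix, and both one-bit extensions of every reconstructed prefix. The tests succeed on $X$ itself, so they succeed on some shortest prefix of $X$. That prefix is empty or extends a prefix on which all tests fail. In either case it is tested. ∎

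A CNF with only negative literals is acyclic, and listing its prime implicants is HTR. By the lower bound of Kobayashi et al. (2026), the exponent in Theorem 7 is optimal under ETH up to a factor $O(\sqrt{\log\log P})$.

## 7. Conclusions

A small set of implicants that covers the models with logarithmic witnesses determines a whole Horn function through short products. This translates characteristic models into DNF in time $N^{O(\log N)}$, even when the Horn expression and the list of prime implicants are both exponentially large. Under ETH the exponent is nearly optimal, so the problem occupies a quasi-polynomial level strictly above HTR.

The same method carries out Khardon's route to the characteristic models at a cost governed by the smallest DNF. Although CMI is co-NP-Complete, the problems CCM, SID and CMI are all quasi-polynomial on functions with a short DNF.

Two questions are not settled here. When the input is a Horn expression, our only lower bound is the one inherited from HTR, so the exponent in Theorem 4 may be improvable. It also remains open whether listing the prime implicants of a Horn expression is polynomially reducible to HTR.
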